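# A Short Convergence Proof for Inertial Stochastic PALM (iSPALM)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm iSPALM of Hertrich and Steidl combines alternating proximal steps with momentum and a variance-reduced gradient estimator. Their main theorem states that the expected function values converge linearly for nonsmooth, nonconvex objectives with a global error bound. Its proof carries three iterates and the state of the estimator in a Lyapunov function whose weights are adjusted repeatedly.

In this paper, we give a short, self-contained proof with the same parameters and the same bound. We estimate the algorithm and the gradient estimator separately and join the two estimates in a single sum with weights $q^{k-1}$. The case $q=1$ gives the sublinear rate, and every $q>1$ sufficiently close to $1$ gives the linear rate. The same sum shows that the iterates converge almost surely, at a linear rate, to a global minimizer.

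## 1. Introduction

Proximal alternating linearized minimization (PALM), due to Bolte, Sabach and Teboulle [2], is a standard method for nonsmooth, nonconvex problems with several blocks of variables. Pock and Sabach [10] added inertial steps, which led to iPALM. Driggs et al. [4] instead replaced the gradients by variance-reduced estimates, which led to SPRING. Hertrich and Steidl [6] united both modifications in iSPALM. They proved a sublinear rate for the expected squared distance of the subdifferential from zero and, as their main result, linear convergence under a global error bound [6, Theorem 5.6].

Such methods are usually analyzed by building the state of the estimator into a Lyapunov function. This is short for smooth problems with one block and no inertia, see Li et al. [8]. For SPRING, the linear rate already takes a second computation with a different step size condition [4, Theorem 3.1]. The proof in [6] uses a function of three consecutive iterates and inserts the recursion of the estimator three times, each time with another multiplier. Guo, Zhao and Dong [5] treat a two-step Bregman variant with a still longer Lyapunov function. For a Riemannian method, Zhang [12] recently condensed the conditions on the estimator into one dissipation inequality and observed that no separate convergence condition on the estimator is needed. We know of no proof of [6, Theorem 5.6] in its full generality other than the original one.

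In this paper, we prove this theorem from two observations. First, the result of a complete iteration is a global minimizer of $F-R$, where $F$ is the objective and $R$ is an explicit smooth function. This yields both a descent estimate and a subgradient, without subdifferential calculus. Second, in geometrically weighted sums, the squared gradient errors are bounded by a multiple of the squared steps plus an initial term. For constant weights, the parameter conditions say that the descent strictly outweighs these errors. By continuity it still does so for slowly growing weights, and with the error bound this is linear convergence. Thus no Lyapunov function for the estimator has to be found, its recursion is used once, and the only number to be chosen is the rate.

The tools have predecessors. Our descent estimate is in substance that of [10] and [6], and we keep the two-iterate energy of iPALM. Geometrically weighted summation was used for convex problems with delayed gradients by Aytekin, Feyzmahdavian and Johansson [1, Lemma 1], which is the closest model for our last step; see [13] for an inertial version. Deriving a linear rate from a gain estimate in a weighted norm is the small gain argument of control theory, applied to optimization in [7, 9]. Unweighted sums of geometric recursions appear in the analysis of variance reduction in [3, Lemma 17]. Our contribution is to reduce the whole analysis of iSPALM to one argument of this kind.

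The remaining sections are arranged as follows. Section 2 fixes the setting, and Section 3 recalls the algorithm and the conditions on the estimator. Section 4 contains the proofs, which use no result from [6]. We close with some comments in Section 5.

## 2. Preliminaries

In this section, we describe the problem and record the two elementary facts that we need. We minimize

$$
F(x)=H(x_1,x_2)+f_1(x_1)+f_2(x_2),\qquad x=(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}.
$$

The functions $f_i\colon\mathbb R^{d_i}\to(-\infty,\infty]$ are proper, lower semicontinuous and bounded from below, and $\underline F:=\inf F>-\infty$. The function $H$ has an $M$-Lipschitz gradient, $M>0$. This holds in particular in the setting of [6], where $H$ is an average of functions with $M$-Lipschitz gradients. For $\tau>0$, the *proximal mapping* is

$$
\operatorname{prox}_\tau^{f_i}(y):=\operatorname*{argmin}_{\xi}\Big\{f_i(\xi)+\tfrac\tau2\|\xi-y\|^2\Big\}.
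$$

If $h$ has an $L$-Lipschitz gradient, then integration along a segment gives

$$
h(x+s)-h(x)\le\langle\nabla h(x),s\rangle+\tfrac L2\|s\|^2. \tag{1}
$$

A vector $w$ is a *regular subgradient* of $F$ at $\bar x$ if $F(\bar x)<\infty$ and $F(\xi)\ge F(\bar x)+\langle w,\xi-\bar x\rangle+o(\|\xi-\bar x\|)$. About the general subdifferential $\partial F(\bar x)$, see [11, Definition 8.3], we only need that it contains all regular subgradients. For differentiable $R$, it follows that

$$
\bar x\ \text{minimizes}\ F-R\quad\Longrightarrow\quad\nabla R(\bar x)\in\partial F(\bar x), \tag{2}
$$

because $F(\xi)-F(\bar x)\ge R(\xi)-R(\bar x)$ for all $\xi$.

## 3. iSPALM and Its Gradient Estimators

We denote the steps of the algorithm and the partial functions of $H$ by

$$
s^k:=x^k-x^{k-1},\qquad H_1^k:=H(\cdot,x_2^k),\qquad H_2^k:=H(x_1^{k+1},\cdot).
$$

**Algorithm 3.1 (iSPALM [6]).** Start with $x^{-1}=x^0$. For $k=0,1,\dots$, and first for $i=1$, then for $i=2$, compute a random estimate $v_i^k$ of $\nabla H_i^k(z_i^k)$ at the point $z_i^k:=x_i^k+\beta_i^ks_i^k$, and choose

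$$
x_i^{k+1}\in\operatorname{prox}_{\tau_i^k}^{f_i}\Big(x_i^k+\alpha_i^ks_i^k-\tfrac1{\tau_i^k}v_i^k\Big).
$$

The error of the estimator is $e^k=(e_1^k,e_2^k)$ with $e_i^k:=v_i^k-\nabla H_i^k(z_i^k)$. For $k\ge1$ we put

$$
N_k:=\mathbb E\|e^k\|^2,\qquad W_k:=\mathbb E\big(\|s^{k+1}\|^2+\|s^k\|^2\big),\qquad U_k:=W_k+\mathbb E\|s^{k-1}\|^2 .
$$

**Assumption 3.2 (Variance Reduction).** The mean squared errors $N_k$ are finite. There are $V_1,V_\Upsilon\ge0$, $\rho\in(0,1]$ and $Y_k\ge0$ with $Y_1<\infty$ such that, for all $k\ge1$,

$$
N_k\le Y_k+V_1U_k,\qquad Y_{k+1}\le(1-\rho)Y_k+V_\Upsilon U_k. \tag{3}
$$

We abbreviate $V:=V_1+V_\Upsilon/\rho$.

**Remark 3.3.** An *inertial variance-reduced* estimator in the sense of [6, Definition 4.6] satisfies the two inequalities (3) in conditional expectation, with random variables $\Upsilon_k$ in place of $Y_k$. Taking full expectations gives (3) with $Y_k=\mathbb E(\Upsilon_k)$. Nonnegativity of $\Upsilon_k$ and finiteness of the second moments are used tacitly in [6]. The third property in that definition will not be needed.

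## 4. Convergence Analysis of iSPALM

We use the parameters of [6, Assumption 5.1], writing $\eta$ for the constant called $\epsilon$ there.

**Assumption 4.1 (Parameters).** Let $L_i^k$ be a Lipschitz constant of $\nabla H_i^k$. There are positive constants $\eta,\varepsilon,\lambda_i^+,\bar\alpha_i,\bar\beta_i$ such that, for all $k$ and $i=1,2$,

$$
L_i^k\le\lambda_i^+,\qquad 0\le\alpha_i^k\le\bar\alpha_i<\tfrac{1-\eta}2,\qquad 0\le\beta_i^k\le\bar\beta_i\le1,
$$

and

$$
\tau_i^k=\frac{(1+\eta)\delta_i+M+L_i^k+S}{1-\alpha_i^k},\quad\text{where}\quad S:=\frac{4V}M+\varepsilon,\quad \delta_i:=\frac{(M+\lambda_i^+)\bar\alpha_i+2\lambda_i^+\bar\beta_i^2+S}{1-2\bar\alpha_i-\eta}.
$$

In particular, all $\tau_i^k$ are bounded by a constant $\bar\tau$. Omitting the indices $i$ and $k$, we also have

$$
(1-\alpha)\tau-L-M\ge\delta+S,\qquad \alpha\tau+2L\beta^2\le\delta-S. \tag{4}
$$

The first inequality is immediate. The second follows from $0<1-\alpha\le1$ and

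$$
\begin{aligned}
(1-\alpha)(\delta-S-\alpha\tau)&=(1-2\alpha-\alpha\eta)\delta-\alpha(M+L)-S\\
&\ge(1-2\bar\alpha-\eta)\delta-\bar\alpha(M+\lambda^+)-S=2\lambda^+\bar\beta^2 .
\end{aligned}
$$

We measure the progress of the algorithm by

$$
P_k:=\mathbb E\Big(F(x^k)-\underline F+\sum_{i=1}^2\tfrac{\delta_i}2\|s_i^k\|^2\Big),\qquad D_k:=\mathbb E\big(\operatorname{dist}(0,\partial F(x^{k+1}))^2\big).
$$

Since $s^0=0$, the number $P_1$ is exactly the quantity $\Psi(u^1)-\underline F$ in the bounds of [6], or its mean if the first step is random. As there, we take it to be finite.

The first lemma concerns the algorithm alone and holds for arbitrary gradient errors.

**Lemma 4.2 (One Iteration).** *Let Assumption 4.1 hold and set $c:=\sqrt2M+\bar\tau$. Then, for all $k\ge1$,*

$$
P_{k+1}+\tfrac S2W_k\le P_k+\tfrac1MN_k, \tag{5}
$$

$$
D_k\le3c^2W_k+3N_k. \tag{6}
$$

*Proof.* Fix a realization, omit the index $k$, and write $x^+,s^+$ for $x^{k+1},s^{k+1}$. Expanding the square in the proximal mapping shows that $x_i^+$ minimizes $f_i+Q_i$, where

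$$
Q_i(\xi_i):=\langle v_i-\alpha_i\tau_is_i,\xi_i-x_i\rangle+\tfrac{\tau_i}2\|\xi_i-x_i\|^2 .
$$

The coefficients are frozen at their realized values, so it does not matter that those of $Q_2$ were computed from $x_1^+$. Hence

$$
x^+\ \text{minimizes}\ F-R,\qquad R(\xi):=H(\xi)-Q_1(\xi_1)-Q_2(\xi_2).
$$

1\. We compare $x^+$ with $x$, noting that $F(x)<\infty$ because $k\ge1$. We have $H(x^+)-H(x)=\sum_i\big(H_i(x_i^+)-H_i(x_i)\big)$. With $r_i:=\nabla H_i(x_i)-\nabla H_i(z_i)$, inequality (1) therefore gives

$$
F(x^+)-F(x)\le R(x^+)-R(x)\le\sum_{i=1}^2\Big(\langle\alpha_i\tau_is_i+r_i-e_i,s_i^+\rangle-\tfrac{\tau_i-L_i}2\|s_i^+\|^2\Big).
$$

Both $M$ and $L_i$ are Lipschitz constants of $\nabla H_i$, so $\|r_i\|^2\le ML_i\beta_i^2\|s_i\|^2$. We use $\langle s_i,s_i^+\rangle\le\frac12\|s_i\|^2+\frac12\|s_i^+\|^2$, as well as $\langle a,s_i^+\rangle\le\frac1M\|a\|^2+\frac M4\|s_i^+\|^2$ for $a=r_i$ and $a=-e_i$. Then the $i$-th summand is at most

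$$
\frac{\alpha_i\tau_i+2L_i\beta_i^2}2\|s_i\|^2-\frac{(1-\alpha_i)\tau_i-L_i-M}2\|s_i^+\|^2+\frac1M\|e_i\|^2 .
$$

By (4), this is at most $\frac{\delta_i-S}2\|s_i\|^2-\frac{\delta_i+S}2\|s_i^+\|^2+\frac1M\|e_i\|^2$. Rearranging and taking expectations proves (5).

2\. By (2), the vector $\nabla R(x^+)$ belongs to $\partial F(x^+)$. Its $i$-th block is

$$
\big(\nabla_{x_i}H(x^+)-\nabla H_i(z_i)\big)+\tau_i(\alpha_is_i-s_i^+)-e_i .
$$

The points $(z_1,x_2)$ and $(x_1^+,z_2)$ both lie within distance $\|s^+\|+\|s\|$ of $x^+$. So the first bracket has norm at most $M(\|s^+\|+\|s\|)$ for each $i$, and

$$
\|\nabla R(x^+)\|\le c\|s^+\|+c\|s\|+\|e\| .
$$

Squaring and taking expectations proves (6). $\square$

Under both assumptions, (5) and (3) show inductively that all $P_k$, $W_k$, $U_k$ and $Y_k$ are finite. For $q\ge1$, $T\in\mathbb N$ and a real sequence $a=(a_k)_{k\ge1}$, we write

$$
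[a]:=\sum_{k=1}^Tq^{k-1}a_k,\qquad\text{and note that}\qquad\sum_{k=1}^Tq^{k-1}(qa_{k+1}-a_k)=q^Ta_{T+1}-a_1. \tag{7}
$$

The second lemma concerns the estimator alone.

**Lemma 4.3 (Gain of the Estimator).** *Let Assumption 3.2 hold, and let $q\ge1$ satisfy $\rho_q:=1-q(1-\rho)>0$. Then, for all $T\in\mathbb N$,*

$$
[N]\le\frac{Y_1}{\rho_q}+G(q)\,[W],\qquad G(q):=(1+q)\Big(V_1+\frac{qV_\Upsilon}{\rho_q}\Big). \tag{8}
$$

*Proof.* By (3), we have $qY_{k+1}-Y_k\le-\rho_qY_k+qV_\Upsilon U_k$. Summing as in (7) and using $Y_{T+1}\ge0$ gives $\rho_q[Y]\le Y_1+qV_\Upsilon[U]$. Further, $U_1=W_1$ and $U_k\le W_k+W_{k-1}$ for $k\ge2$, so $[U]\le(1+q)[W]$. Inserting both estimates into $[N]\le[Y]+V_1[U]$ proves the claim. $\square$

Since $\rho_1=\rho$ and $G(1)=2V$, the definition of $S$ says precisely that

$$
\frac S2-\frac{G(1)}M=\frac\varepsilon2>0. \tag{9}
$$

Both convergence theorems follow from this margin, independently of each other. We begin with $q=1$.

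**Theorem 4.4 (Sublinear Convergence of iSPALM).** *Let Assumptions 3.2 and 4.1 hold, and set $B:=P_1+\frac{Y_1}{M\rho}$ and $C:=3(c^2+V)$. Then*

$$
\frac\varepsilon4\sum_{k=1}^\infty U_k\le B,\qquad D_k\le CU_k+3Y_k,\qquad\sum_{k=1}^\infty D_k\le\frac{4C}\varepsilon B+\frac3\rho Y_1 .
$$

*In particular, $D_k\to0$. If $t$ is uniform on $\{2,\dots,T+1\}$ and independent of the iterates, then*

$$
\mathbb E\big(\operatorname{dist}(0,\partial F(x^t))^2\big)\le\frac1T\Big(\frac{4C}\varepsilon B+\frac3\rho Y_1\Big).
$$

*Proof.* Let $q=1$. Summing (5) gives $\frac S2[W]\le P_1+\frac1M[N]$, so $\frac\varepsilon2[W]\le B$ by (8) and (9). As $[U]\le2[W]$, the first claim follows. The second follows from (6) and (3). Finally, (6) and (8) give $[D]\le2C[W]+\frac3\rho Y_1$, which proves the third. $\square$

This contains [6, Theorems 5.3–5.5] with $\gamma=\varepsilon/8$ and any $\sigma\in(0,\gamma)$. The factor $2$ in $\gamma$ accounts for the summand with $k=0$ in [6, Theorem 5.3], which is at most $U_1$.

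Taking $q>1$, we obtain the main result [6, Theorem 5.6].

**Theorem 4.5 (Linear Convergence of iSPALM).** *Let Assumptions 3.2 and 4.1 hold, and suppose that, for some $\mu>0$ and all $x$,*

$$
F(x)-\underline F\le\mu\operatorname{dist}(0,\partial F(x))^2. \tag{10}
$$

*Then there are $\Theta_0\in(0,1)$ and $\Theta_1>0$ such that, for all $T\in\mathbb N$,*

$$
\mathbb E\big(F(x^{T+1})-\underline F\big)\le\Theta_0^T\,(P_1+\Theta_1Y_1).
$$

*Proof.* Let $\bar\delta:=\max(\delta_1,\delta_2)$ and $K:=3\mu(1+c^2)+\bar\delta/2$. By (10) and (6),

$$
P_{k+1}\le\mu D_k+\tfrac{\bar\delta}2W_k\le K(W_k+N_k).
$$

Adding $q-1$ times this inequality to (5) gives

$$
qP_{k+1}-P_k+\big(\tfrac S2-(q-1)K\big)W_k\le b(q)N_k,\qquad b(q):=\tfrac1M+(q-1)K .
$$

For $q\ge1$ with $\rho_q>0$, we sum as in (7) and apply (8) to obtain

$$
q^TP_{T+1}+\kappa(q)[W]\le P_1+\frac{b(q)}{\rho_q}Y_1,\qquad\kappa(q):=\tfrac S2-(q-1)K-b(q)G(q). \tag{11}
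$$

The function $\kappa$ does not depend on $T$ and is continuous at $q=1$, where it equals $\varepsilon/2$ by (9). Hence we can fix $q>1$ with $\rho_q>0$ and $\kappa(q)>0$. Since $\mathbb E(F(x^{T+1})-\underline F)\le P_{T+1}$, the claim follows with $\Theta_0:=1/q$ and $\Theta_1:=b(q)/\rho_q$. $\square$

The term that we dropped from (11) controls the iterates themselves.

**Corollary 4.6 (Convergence of the Iterates).** *In the setting of Theorem 4.5, the sequence $(x^k)_k$ converges almost surely to a random global minimizer $x^*$ of $F$, and $\|x^k-x^*\|=O(\Theta_0^{k/2})$ almost surely.*

*Proof.* Letting $T\to\infty$ in (11) shows that $\sum_kq^k\|s^k\|^2$ has finite expectation. Thus $\|s^k\|=O(q^{-k/2})$ almost surely, which gives convergence at the stated rate. By lower semicontinuity and Fatou's lemma, $\mathbb E(F(x^*)-\underline F)\le\liminf_kP_k=0$. $\square$

## 5. Conclusions

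We derived the convergence theorems for iSPALM, with the original parameters, from one lemma on a single iteration and one lemma on the gradient estimator. The sublinear and the linear rate come from the same summation, with constant and with slowly growing weights, respectively.

The proof of the linear rate uses the estimator only through the gain inequality (8) and the margin $S>2G(1)/M$. It therefore applies unchanged to errors that are not described by a one-step recursion. For example, suppose that the errors are finite and satisfy $N_k\le\nu(W_k+\dots+W_{k-m+1})$, where $W_j:=0$ for $j\le0$. Then (8) holds with $Y_1=0$ and $G(q)=\nu(1+q+\dots+q^{m-1})$, so any $S>2\nu m/M$ suffices. Like the original analysis, our argument does not show that inertia improves the rate.
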